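\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{An Elementary Proof of an Outer Bound for the Gaussian Fading Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Jafarian and Vishwanath on the two-user Gaussian broadcast channel with finitely many fading states, known only at the receivers. The theorem bounds $R_1+wR_2$ for $w\ge1$ whenever a certain linear system is feasible, and gives conditions under which the bound is attained. Its original proof uses two entropy power inequalities and solves a nonlinear program. Here these are replaced by the non-negativity of one conditional mutual information and a summation by parts.
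\end{abstract}

\section{Introduction}
When the transmitter of a Gaussian broadcast channel does not know the fades, neither receiver need be a degraded version of the other, and the classical converse does not apply. Tse and Yates \cite{TY09} approximated the capacity region of this channel to within a constant gap. Further bounds appear in \cite{F13}, and capacity results under stochastic orderings of the fades in \cite{LJ17}.

Jafarian and Vishwanath obtained exact results for some non-degraded channels, first when only one user fades \cite{JV08} and then when both do \cite{JV11}. The main theorem of \cite{JV11} says that Gaussian signals maximize the K\"orner--Marton bound on $R_1+wR_2$, $w\ge1$, provided a matrix with certain linear properties exists. The proof in \cite{JV11}, the only one we know of, uses conditional forms of both Costa's entropy power inequality (EPI) \cite{C85} and Shannon's EPI to relax the bound to a nonlinear program. It then computes the Hessian of the objective and verifies the Karush--Kuhn--Tucker (KKT) conditions for the first of three cases.

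Our proof changes the parameter. Let $c$ be the power that Gaussian superposition coding would give to User~1, and index a fade $g$ by $\lambda=1/(c+g^{-2})$. The amount by which the conditional output entropy exceeds its Gaussian value is then a function $F(\lambda)$. The argument has two steps:
\begin{itemize}
\item $F$ is concave, because each of its second differences is the negative of a conditional mutual information. The variables involved are three looks at the input through negatively correlated noise. No EPI is used, and no entropy is differentiated.
\item Jensen's inequality and a summation by parts then give the outer bound in all three cases, under the hypotheses of \cite{JV11}. No optimization problem has to be solved.
\end{itemize}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} reviews the earlier work on which we draw and states the theorem. Section~\ref{sec:ach} treats achievability, and the appendix contains the converse.

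\section{Channel Model}
\label{sec:model}
A real input $X$ of average power at most $Q$ produces the outputs
\[
Y_1=X+\frac{N_1}{H},\qquad Y_2=X+\frac{N_2}{G},
\]
where $N_1$ and $N_2$ are standard Gaussian. The fade $H$ takes the values $0<h_1<\dots<h_n$ with probabilities $p_1,\dots,p_n$. The fade $G$ takes the positive values $g_1,\dots,g_m$ with probabilities $q_1,\dots,q_m$. The fades and the noises are i.i.d.\ in time, and the fades, the noises and the messages are mutually independent.

Receiver~1 observes $(Y_1,H)$ and Receiver~2 observes $(Y_2,G)$, while the transmitter knows only the distributions. Independent private messages are sent at rates $R_1$ and $R_2$. We write $\mathcal C$ for the capacity region.

\section{Background \& Main Result}
\label{sec:main}
We begin with the standard outer bound and the sources of our method, and then state the theorem.

\subsection{Definitions and Background}
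For $0\le c\le Q$, let
\begin{align*}
\rho_1(c)&\triangleq\frac12\Ex{\log(1+H^2c)},\\
\rho_2(c)&\triangleq\frac12\Ex{\log\frac{1+G^2Q}{1+G^2c}}.
\end{align*}
In particular, $\rho_1(Q)$ and $\rho_2(0)$ are the single-user ergodic capacities, and $\rho_1(0)=\rho_2(Q)=0$.

As in \cite{JV11}, the starting point is the K\"orner--Marton bound \cite{M79}: for $w\ge1$, every $(R_1,R_2)\in\mathcal C$ satisfies
\begin{equation}
\label{eq:km}
R_1+wR_2\le\sup\big\{I(X;Y_1|U,H)+wI(U;Y_2|G)\big\}.
\end{equation}
The supremum is over all pairs $(U,X)$ that are independent of the fades and noises and have $\Ex{X^2}\le Q$. Since this bound is usually stated for finite alphabets, we recall its derivation at the end of the appendix. From \cite{JV11} we also keep the maximum entropy bound on $h(Y_2|G)$, and the idea of using the matrix in the theorem to supply weights for Jensen's inequality.

The difficulty lies in evaluating (\ref{eq:km}). Costa's EPI, the main tool of \cite{JV11}, states that the entropy power of $X+\sqrt t Z$ is concave in $t$ when $Z$ is an independent Gaussian. It has been reproved through Fisher information \cite{D89,V00}, through a mutual information inequality \cite{R11}, and through a strengthening of Shannon's EPI \cite{Co16}. The concavity that we need (Lemma~\ref{lem:F}) can be deduced from Costa's EPI, so we do not claim it as a new inequality. Our point is that it has a direct proof, and that it is all the theorem requires.

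That proof adapts a classical observation: the joint entropy of $k$ exchangeable variables is concave in $k$, because conditioning reduces entropy (see \cite{H78} and \cite[Ch.~4]{CT06}). For independent looks at an input, this is the folklore proof that mutual information is concave in the signal-to-noise ratio. We instead correlate the noises so that the \emph{outputs} are independent when $X\sim\mathcal N(0,c)$. For $c>0$ our looks are, up to scaling, increments of a Brownian bridge whose endpoint is proportional to $X$. This is the F\"ollmer process, which has been used with stochastic calculus to prove entropy inequalities in \cite{L13,EM19}. We need none of that theory.

\subsection{Main Result}
Define
\[
r(w,c)\triangleq\sum_{i=1}^n\frac{p_i}{c+h_i^{-2}}-w\sum_{j=1}^m\frac{q_j}{c+g_j^{-2}}.
\]
The following is \cite[Theorem~1]{JV11}, with the hypotheses common to its three cases written once. In Case~1, our $c$ is called $Q^*$ there.

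\begin{thm}
\label{thm:main}
Let $w\ge1$ and $0\le c\le Q$, and put $a_i=c+h_i^{-2}$ and $b_j=c+g_j^{-2}$. Let $A$ be an $n\times m$ matrix with non-negative entries such that
\begin{equation}
\label{eq:A}
\sum_{i=1}^nA_{ij}=1,\qquad\sum_{i=1}^na_iA_{ij}=b_j\qquad(1\le j\le m).
\end{equation}
Suppose that one of the following holds.

{\bf Case 1:} $r(w,c)=0$, and
\begin{equation}
\label{eq:head}
\sum_{i=1}^k\frac{p_i}{a_i}\le w\sum_{j=1}^m\frac{q_j}{b_j}\sum_{i=1}^kA_{ij}\qquad(1\le k\le n).
\end{equation}

{\bf Case 2:} $c=Q$, $r(w,Q)>0$, and
\begin{equation}
\label{eq:tail}
\sum_{i=k}^n\frac{p_i}{a_i}\ge w\sum_{j=1}^m\frac{q_j}{b_j}\sum_{i=k}^nA_{ij}\qquad(1\le k\le n).
\end{equation}

{\bf Case 3:} $c=0$, $r(w,0)<0$, and (\ref{eq:head}) holds.

\noindent Then
\begin{equation}
\label{eq:main}
\max_{(R_1,R_2)\in\mathcal C}(R_1+wR_2)\le\rho_1(c)+w\rho_2(c).
\end{equation}
Equality holds in Cases 2 and 3, where the weighted sum-capacity is therefore $\frac12\Ex{\log(1+H^2Q)}$ and $\frac w2\Ex{\log(1+G^2Q)}$, respectively. Equality holds in Case 1 if
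\begin{equation}
\label{eq:tight}
\Ex{\log\frac{1+H^2Q}{1+H^2c}}\ge\Ex{\log\frac{1+G^2Q}{1+G^2c}}.
\end{equation}
\end{thm}

\noindent{\em Proof:} The bound (\ref{eq:main}) is proved in the appendix, and the claims of equality in Section~\ref{sec:ach}.

\begin{rem}
The proof never divides by $p_i$, $q_j$ or $A_{ij}$. It therefore allows the zero-probability ``virtual'' fades, and the matrices with zero entries, that are used in the applications in \cite{JV11}.
\end{rem}

\section{Achievable Scheme}
\label{sec:ach}
This part is standard and is the same as in \cite{JV11}. Superposition coding \cite[Ch.~5]{EK11}, with independent Gaussian codebooks of powers $c$ for User~1 and $Q-c$ for User~2, achieves
\begin{align*}
R_1&=\rho_1(c),\\
R_2&=\min\left\{\frac12\Ex{\log\frac{1+H^2Q}{1+H^2c}},\ \rho_2(c)\right\}.
\end{align*}
Here both receivers decode the codeword of User~2 while treating the other as noise, and Receiver~1 then subtracts it. Under (\ref{eq:tight}) the minimum is $\rho_2(c)$, which gives equality in Case~1.

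In Case~2 the right side of (\ref{eq:main}) is $\rho_1(Q)$, and it is attained by transmitting to User~1 alone. In Case~3 it is $w\rho_2(0)$, and it is attained by transmitting to User~2 alone.

\appendix

\begin{proof}[Proof of the outer bound in Theorem~\ref{thm:main}]
Fix a pair $(U,X)$ as in (\ref{eq:km}), and let $Z$ be a standard Gaussian independent of it. For $0<\lambda<1/c$, where $1/0=\infty$, define
\[
F(\lambda)\triangleq h\Big(X+\sqrt{\lambda^{-1}-c}\;Z\,\Big|\,U\Big)-\frac12\log\frac{2\pi e}{\lambda}.
\]
The fades $h_i$ and $g_j$ correspond to $\lambda=1/a_i$ and $\lambda=1/b_j$. Expanding the mutual informations, and using $h(Y_2|G=g_j)\le\frac12\log\big(2\pi e(Q+g_j^{-2})\big)$, we get
\begin{align*}
I(X;Y_1|U,H)&=\rho_1(c)+\sum_ip_iF(1/a_i),\\
I(U;Y_2|G)&\le\rho_2(c)-\sum_jq_jF(1/b_j).
\end{align*}
By (\ref{eq:km}), it is enough to prove that
\begin{equation}
\label{eq:goal}
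\Delta\triangleq\sum_ip_iF(1/a_i)-w\sum_jq_jF(1/b_j)\le0.
\end{equation}
The next lemma lists the properties of $F$ that we need.

\begin{lem}
\label{lem:F}
$F$ is concave, $F(\lambda)/\lambda$ is non-increasing, and
\begin{equation}
\label{eq:bounds}
\tfrac12\log(1-c\lambda)\le F(\lambda)\le\tfrac12\log\big(1+(Q-c)\lambda\big).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
The lower bound in (\ref{eq:bounds}) follows by conditioning on $X$. The upper bound follows by dropping $U$, since a Gaussian maximizes entropy for a given second moment.

For concavity, take $0<\delta<\lambda$ with $c(\lambda+\delta)<1$, and set $(\lambda_0,\lambda_1,\lambda_2)=(\lambda-\delta,\delta,\delta)$. Consider the three looks $V_k=X+W_k$, $k=0,1,2$, where $(W_0,W_1,W_2)$ is a centered Gaussian vector, independent of $(U,X)$, with
\[
\Cov(W_k,W_l)=\frac{1(k=l)}{\lambda_k}-c.
\]
This matrix is positive definite, since the Cauchy--Schwarz inequality gives $c(\sum_kx_k)^2\le c(\lambda+\delta)\sum_kx_k^2/\lambda_k$.

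For a set $S\subseteq\{0,1,2\}$ containing $0$, write $V_S=(V_k)_{k\in S}$ and $\lambda_S=\sum_{k\in S}\lambda_k$. We claim that
\begin{equation}
\label{eq:looks}
h(V_S|U)=F(\lambda_S)+\sum_{k\in S}\frac12\log\frac{2\pi e}{\lambda_k}.
\end{equation}
To see this, let $\bar W=\sum_{k\in S}\lambda_kW_k/\lambda_S$. Then
\[
\Cov(W_k,\bar W)=\lambda_S^{-1}-c\qquad\text{for every }k\in S.
\]
Hence $\bar W$ has variance $\lambda_S^{-1}-c$ and is independent of the differences $(W_k-W_0)_{k\in S\setminus\{0\}}$. An invertible linear map takes $V_S$ to $X+\bar W$ together with these differences, which are independent of $(U,X,\bar W)$. So $h(V_S|U)-F(\lambda_S)$ is a finite constant that does not depend on the law of $(U,X)$. To find it, take $U$ constant and $X\sim\mathcal N(0,c)$. Then $F=0$, and the $V_k$ are independent Gaussians of variances $1/\lambda_k$. This proves (\ref{eq:looks}).

Now apply (\ref{eq:looks}) four times. The constants cancel, leaving
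\begin{align*}
0&\le I(V_1;V_2|V_0,U)\\
&=h(V_0,V_1|U)+h(V_0,V_2|U)\\
&\qquad-h(V_0|U)-h(V_0,V_1,V_2|U)\\
&=2F(\lambda)-F(\lambda-\delta)-F(\lambda+\delta).
\end{align*}
Thus $F$ is midpoint concave, and by (\ref{eq:bounds}) it is locally bounded. A function on an open interval with these two properties is concave \cite[Sec.~3.18]{HLP}. Finally, (\ref{eq:bounds}) gives $F(0^+)=0$, so $F(\lambda)/\lambda$ is the slope of a chord from the origin and is non-increasing.
\end{proof}

We return to (\ref{eq:goal}). Put $s_i=a_iF(1/a_i)$. Since $a_1>\dots>a_n$, Lemma~\ref{lem:F} gives $s_1\ge\dots\ge s_n$. By (\ref{eq:A}), for each $j$ the weights $A_{ij}a_i/b_j$ sum to one, and the average of the points $1/a_i$ under these weights is $1/b_j$. Jensen's inequality therefore gives
\[
F(1/b_j)\ge\frac1{b_j}\sum_iA_{ij}s_i.
\]
Let
\[
d_i=\frac{p_i}{a_i}-w\sum_j\frac{q_j}{b_j}A_{ij},\qquad D_k=\sum_{i=1}^kd_i.
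\]
By (\ref{eq:A}), $D_n=r(w,c)$, which we abbreviate to $r$. Summing by parts,
\[
\Delta\le\sum_{i=1}^nd_is_i=\sum_{k=1}^{n-1}D_k(s_k-s_{k+1})+rs_n.
\]

In Cases 1 and 3, (\ref{eq:head}) says that $D_k\le0$, so $\Delta\le rs_n$. In Case~1, $r=0$. In Case~3, $r<0$, and $s_n\ge0$ by (\ref{eq:bounds}) with $c=0$.

In Case 2, (\ref{eq:tail}) says that $D_k\le r$ for $k<n$, so $\Delta\le r(s_1-s_n)+rs_n=rs_1$. Here $r>0$, and $s_1\le0$ by (\ref{eq:bounds}) with $c=Q$.

Hence $\Delta\le0$ in every case, which proves (\ref{eq:main}).
\end{proof}

\begin{proof}[Derivation of (\ref{eq:km})]
This is the usual argument \cite{M79}, \cite[Ch.~8]{EK11}, included only for completeness. Take a code of length $L$ with messages $M_1,M_2$. Write $B_t=(Y_{1,t},H_t)$, $C_t=(Y_{2,t},G_t)$ and $U_t=(M_2,B^{t-1},C_{t+1}^L)$. The power constraint makes all the terms below finite. By the chain rule and memorylessness,
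\begin{align*}
I(M_1;B^L|M_2)&\le\sum_tI(X_t,C_{t+1}^L;B_t|M_2,B^{t-1})\\
&=\sum_tI(X_t;B_t|U_t)+\Gamma,\\
I(M_2;C^L)&\le\sum_tI(M_2,C_{t+1}^L;C_t)\\
&=\sum_tI(U_t;C_t)-\Gamma,
\end{align*}
where $\Gamma\ge0$ is the common value of the two sides of the Csisz\'ar sum identity,
\begin{multline*}
\sum_tI(C_{t+1}^L;B_t|M_2,B^{t-1})\\
=\sum_tI(B^{t-1};C_t|M_2,C_{t+1}^L).
\end{multline*}
Add the first bound to $w$ times the second, and drop $(1-w)\Gamma\le0$. Let $U=(T,U_T)$ and $X=X_T$, where $T$ is uniform on $\{1,\dots,L\}$ and independent of everything else. This pair is independent of the fades and noises at time $T$, and $\Ex{X^2}\le Q$. Since $I(U_T;C_T|T)\le I(U;C_T)$, we obtain
\begin{multline*}
\frac1L\big[I(M_1;B^L|M_2)+wI(M_2;C^L)\big]\\
\le I(X;Y_1|U,H)+wI(U;Y_2|G).
\end{multline*}
Fano's inequality now gives (\ref{eq:km}).
\end{proof}

\end{document}
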